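# The Side Information Graphs for Which Every Deterministic Broadcast Channel Meets the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet memoryless broadcast channels with receiver message side information and any number of receivers. The *core* consists of the receivers for which some message is neither requested nor known. For private messages with side information described by a graph, we prove that the cut-set bound is the capacity region of every deterministic channel if and only if the core has no directed cycle. The capacity result allows noise outside the core, and extends to arbitrary requests under an ordering condition on the core. For every channel and configuration, we also give a single-letter description of the part of the capacity region where all core receivers attain their point-to-point capacities. Finally, every graph with a directed cycle is the core of a graph, with three more receivers, for which no algorithm approximates the capacity regions of deterministic channels to within one bit.

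## I. Introduction

Asadi, Ong and Johnson [1] found the capacity region of the two-receiver deterministic broadcast channel for all message requests and side information, extending Han [2]. Bracher and Wigger [3] allowed one of the two receivers to be noisy. We ask which side information configurations remain solvable when there are more receivers. Known capacity results in this direction include the following.

1. Any number of receivers:
   - deterministic channels with private messages and no side information [4], [5];
   - arbitrary channels in which each receiver requests everything it does not know [6].
2. Three receivers:
   - deterministic channels in which two receivers request both of two messages and the third requests one [7, Proposition 8];
   - Gaussian channels with certain side information graphs [8].

The natural converse for deterministic channels is the cut-set bound, which generalizes the acyclic bound of index coding [9]. Index coding already shows that this bound can be loose, and its exact threshold problem is undecidable when the graph is part of the input [10]. Uncomputability is also known for Gaussian relay and interference networks [11] and for quantum capacity [12].

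### A. Contributions

Call a receiver a *core receiver* if some message is neither requested by it nor known to it. We prove four results.

1. If the core is acyclic and its outputs are deterministic, the cut-set bound is the capacity region (Theorem 3).
2. Acyclicity is also necessary for the bound to be tight on all deterministic channels, both for side information graphs and for arbitrary requests without side information (Theorem 5).
3. For any channel and configuration, a single-letter scheme is optimal wherever all core receivers attain their point-to-point capacities (Theorem 4).
4. Every graph with a directed cycle is the core of a graph, with three more receivers, whose deterministic capacity regions are uncomputable (Theorem 6).

Only the last result relies on the undecidability of subgroup tests [13], [14].

## II. System Model

The channel $p(y_1,\dots,y_K\mid x)$ is memoryless and has finite alphabets. Receiver $k$ is *deterministic* if $Y_k=\phi_k(X)$, and the channel is deterministic if all receivers are. Put $C_k=\max_{p(x)}I(X;Y_k)$. Logarithms are binary, and $[r]=\{1,\dots,r\}$.

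The messages $M_1,\dots,M_m$ are independent and uniform, with rates $R_1,\dots,R_m$. For receiver $k$, the set $[m]$ is partitioned into the requests $\mathbf W_k\ne\emptyset$, the side information $\mathbf K_k$, and the interfering messages $\mathbf I_k$. Every message is requested by some receiver. These sets form the *configuration*. We write $M_J=(M_j)_{j\in J}$, $R(J)=\sum_{j\in J}R_j$, $Y_S=(Y_k)_{k\in S}$ and $\mathbf W_S=\bigcup_{k\in S}\mathbf W_k$.

An encoder maps the messages to $X^n$, and receiver $k$ estimates $M_{\mathbf W_k}$ from $(Y_k^n,M_{\mathbf K_k})$. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability.

**Definition 1.** In a *graph configuration*, $m=K$ and $\mathbf W_k=\{k\}$. The graph has an arc $k\to j$ when $j\in\mathbf K_k$.

**Definition 2.** The *core* is $\mathcal B=\{k:\mathbf I_k\neq\emptyset\}$. It is *acyclic* if it can be ordered so that $\mathbf W_j\subseteq\mathbf I_i$ whenever $i$ precedes $j$.

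In a graph configuration we identify the core with the subgraph it induces. Acyclicity then means that this subgraph has no directed cycle.

**Definition 3.** A set $S$ of receivers *decodes* $J\subseteq[m]$ if all messages can be obtained from those outside $J$ by repeatedly adding $\mathbf W_k$ for some $k\in S$ whose $\mathbf K_k$ is already available. The *cut-set region* $\mathcal O$ consists of the nonnegative tuples that satisfy, for some $p(x)$,
$$R(J)\le I(X;Y_S)\quad\text{whenever }S\text{ decodes }J.\tag{1}$$

Fano's inequality gives $nR(J)\le I(M_J;Y_S^n\mid M_{J^c})+o(n)$. Memorylessness and concavity then give $\mathcal C\subseteq\mathcal O$. For a graph configuration and a deterministic channel, (1) reduces to
$$R(S)\le H(Y_S)\quad\text{for every }S\text{ inducing an acyclic subgraph}.$$

## III. Proposed Schemes and Inner Bounds

The first scheme hashes the outputs of the core receivers, in the spirit of [4], [5], using their side information as keys. The other receivers decode the whole codeword.

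**Theorem 1.** Suppose the core receivers are deterministic and have pairwise disjoint requests. A nonnegative tuple $R$ belongs to $\mathcal C$ if, for some $p(x)$,
$$R(\mathbf W_S)\le H(Y_S),\tag{2}$$
$$R(J)+R(\mathbf W_S)\le I(X;Y_S,Y_v).\tag{3}$$
Here (2) ranges over $S\subseteq\mathcal B$. Inequality (3) ranges over $v\notin\mathcal B$, nonempty $J\subseteq\mathbf W_v$, and $S\subseteq\mathcal B_J:=\{k:J\subseteq\mathbf I_k\}$.

*Proof.* Omit messages of rate zero and receivers left without requests. After scaling the rates down slightly, all inequalities are strict. Let $\mathcal T\subseteq\mathcal X^n$ be a type class whose type tends to $p$.

*(Codebook Construction)* For each $k\in\mathcal B$, independently draw a uniformly random function $h_k$ from pairs $(y_k^n,\mathbf m_{\mathbf K_k})$ to values of $M_{\mathbf W_k}$. For a message tuple $\mathbf m$, put
$$\mathcal F(\mathbf m)=\{\mathbf x\in\mathcal T: h_k(\phi_k(\mathbf x),\mathbf m_{\mathbf K_k})=\mathbf m_{\mathbf W_k}\text{ for all }k\in\mathcal B\}.$$
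Its mean size is $\mu=|\mathcal T|2^{-nR(\mathbf W_{\mathcal B})}$.

Suppose $\mathbf m$ and $\mathbf m'$ differ exactly on $J$, with $\mathcal B_\emptyset=\mathcal B$. The constraints of receiver $k$ on $(\mathbf x,\mathbf m)$ and $(\mathbf x',\mathbf m')$ are independent or incompatible, unless $k\in\mathcal B_J$ and $\phi_k(\mathbf x)=\phi_k(\mathbf x')$. Hence
$$P(\mathbf x\in\mathcal F(\mathbf m),\mathbf x'\in\mathcal F(\mathbf m'))\le\frac{\mu^2}{|\mathcal T|^2}\sum_{S\subseteq\mathcal B_J}2^{nR(\mathbf W_S)}\mathbf 1[\phi_S(\mathbf x)=\phi_S(\mathbf x')].\tag{4}$$
Taking $J=\emptyset$ and using (2),
$$\frac{\operatorname{Var}|\mathcal F(\mathbf m)|}{\mu^2}\le\sum_{\emptyset\ne S\subseteq\mathcal B}2^{n(R(\mathbf W_S)-H(Y_S))+o(n)}\to0.$$
Call $\mathbf m$ *good* if $|\mathcal F(\mathbf m)|\ge\mu/2$. This has probability tending to one.

*(Encoding)* Independently for each good $\mathbf m$, draw its codeword uniformly from $\mathcal F(\mathbf m)$. Other tuples get arbitrary codewords.

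*(Decoding)* A core receiver outputs its hash value, which is correct if the transmitted tuple is good. A receiver $v\notin\mathcal B$ seeks the unique good tuple that agrees with its side information and whose codeword is jointly typical with $Y_v^n$.

A competing tuple differs from the transmitted one on a nonempty $J\subseteq\mathbf W_v$. The probability that both are good and have codewords $\mathbf x,\mathbf x'$ is at most $4/\mu^2$ times the bound in (4). Given $\mathbf x$ and $y_v^n$, at most $2^{n(H(X\mid Y_S,Y_v)+\delta)}$ sequences $\mathbf x'$ are typical with $y_v^n$ and have $\phi_S(\mathbf x')=\phi_S(\mathbf x)$. Here $\delta$ tends to zero with the typicality tolerance. The error probability is therefore at most
$$o(1)+4\sum_{J,S}2^{n(R(J)+R(\mathbf W_S)-I(X;Y_S,Y_v)+\delta)+o(n)},$$
which vanishes by (3). ∎

The second scheme avoids interference symbol by symbol. Call $f:[r]^m\to\mathcal X$ *interference-free* if, for every $k$, the distribution $p(y_k\mid f(u))$ does not depend on $u_{\mathbf I_k}$. Let $F$ be a random interference-free map, let $U$ be independent of $F$ and uniform on $[r]^m$, and put $X=F(U)$. Let $\mathcal Z_r$ consist of the nonnegative tuples that satisfy, for some law of $F$,
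$$R(J)\le I(X;Y_k\mid U_{J^c},F)\quad\text{for all }k\text{ and }J\subseteq\mathbf W_k.\tag{5}$$
The set $\mathcal Z_r$ is a polytope, since there are finitely many maps and (5) is linear in their probabilities.

**Theorem 2.** For every channel, configuration and $r$, we have $\mathcal Z_r\subseteq\mathcal C$.

*Proof.* Use independent codebooks $U_j^n(m_j)$ and a time-sharing sequence $F^n$. Receiver $k$ sees a multiple-access channel with inputs $U_{\mathbf W_k}$ and known state $(U_{\mathbf K_k},F)$. Its output law does not depend on $U_{\mathbf I_k}$, so the multiple-access conditions [15, Chapter 4] are (5). ∎

## IV. Capacity Results

**Theorem 3.** If the core is acyclic and all core receivers are deterministic, then $\mathcal C=\mathcal O$, and this region is given by (2)–(3). The other receivers may be noisy.

*Proof.* An acyclic core has disjoint requests. Taken in the order of Definition 2, any $S\subseteq\mathcal B$ decodes $\mathbf W_S$. If $S\subseteq\mathcal B_J$, it does so without using $M_J$, and receiver $v$ can then recover $M_J$. Thus (2) and (3) are instances of (1), and Theorem 1 applies. ∎

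The next theorem places no restriction on the channel or the configuration.

**Theorem 4.** Let $R\ge0$ satisfy $R(\mathbf W_k)=C_k$ for every core receiver $k$. Then $R\in\mathcal C$ if and only if $R$ lies in the closure of $\bigcup_r\mathcal Z_r$. More precisely, $R\in\mathcal C$ implies that, for every $r$,
$$\big(\max\{R_j-\varepsilon_r,0\}\big)_{j\in[m]}\in\mathcal Z_r,\qquad \varepsilon_r=\frac{|\mathcal X|\log(r^m+1)}{r}.$$

Achievability is Theorem 2. The converse is proved in Appendix A. One consequence is that a cycle of side information can be fully exploited on the following channel only if the channel has a group structure.

**Corollary 1.** Let the graph be the cycle $1\to2\to\dots\to K\to1$, with $K\ge3$. Let $L$ be a Latin square on $\mathbb Z_q$, and let the input be any tuple $(Y_1,\dots,Y_K)\in\mathbb Z_q^K$ with
$$Y_3+\dots+Y_K=L(Y_1,Y_2).$$
The tuple $(\log q,\dots,\log q)$ lies in $\mathcal O$. It lies in $\mathcal C$ only if $L$ is a group table, up to relabelling its rows, columns and symbols. For $K=3$, this condition is also sufficient.

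*Proof.* Under the uniform input any $K-1$ outputs are independent and uniform, which gives the first claim. For $K=3$ and a group table, send $Y_1=M_1M_2^{-1}$, $Y_2=M_2M_3^{-1}$ and $Y_3=M_1M_3^{-1}$.

Conversely, apply Theorem 4 with $3\varepsilon_r<\log\frac q{q-1}$. Summing (5) over $k=1,2,3$ yields one interference-free map under which each of these $Y_k$ takes all $q$ values as $u_k$ varies, for some setting of the other coordinates. Each $Y_k$ depends only on $(u_k,u_{k+1})$, with indices modulo $K$. Fixing $u_4,\dots,u_K$ suitably, we obtain functions with
$$L(f(a,b),g(b,c))=h(a,c),$$
where $f(\cdot,b_0)$, $g(\cdot,c_0)$ and $h(a_0,\cdot)$ are onto for some $a_0,b_0,c_0$. This is a form of the generalized associativity equation [16], which we solve directly.

Since $L$ is Latin, $f(a,b)=f(a',b)$ holds exactly when $h(a,\cdot)=h(a',\cdot)$. Likewise, $g(b,c)=g(b,c')$ holds exactly when $h(\cdot,c)=h(\cdot,c')$. Neither condition involves $b$. Every $f(\cdot,b)$ is therefore onto, and every $g(b,\cdot)$ is onto because $h(a_0,\cdot)$ is. So for each $b$, the maps
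$$f(a,b_0)\mapsto f(a,b),\qquad g(b_0,c)\mapsto g(b,c)$$
permute the rows and columns while preserving all entries.

The group $\Pi$ of all entry-preserving pairs of permutations is transitive on columns, because $g(\cdot,c_0)$ is onto. An element that fixes a row or a column is the identity. Hence $\Pi$ acts regularly on both. Finally, for a fixed row $x$ and column $y$, the entry $L(\pi x,\pi'y)=L(x,\pi^{-1}\pi'y)$ is a one-to-one function of $\pi^{-1}\pi'$. ∎

**Theorem 5.** Consider a graph configuration, or a configuration with arbitrary requests and no side information. Then $\mathcal C=\mathcal O$ for every deterministic channel if and only if the core is acyclic. Otherwise, the distance between the two regions is unbounded over deterministic channels.

*Proof.* Sufficiency is Theorem 3. For necessity, one channel with $\mathcal C\ne\mathcal O$ suffices, since grouping $t$ uses into one multiplies the gap by $t$. Messages not mentioned below have rate zero.

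*(Graph Configurations)* Unused receivers get constant outputs. A shortest cycle in the core is induced. If it has length at least three, apply Corollary 1 to the square with rows 01234, 10342, 24013, 32401, 43120. This square has a $2\times2$ Latin subsquare, which the table of $\mathbb Z_5$ does not.

Suppose the cycle is $i\leftrightarrow j$. Choose $k\in\mathbf I_i$ and $l\in\mathbf I_j$. Let
$$X=(Y,Z)\in\mathbb Z_{13}\times\{0,1,3,9\},\qquad Y_i=Y,\qquad Y_j=Y+Z.$$
Represent $Z$ by two bits, and give one to receiver $k$ and the other to receiver $l$. If $k=l$, that receiver gets both. Set $R_i=R_j=\log13$ and $R_k=R_l=1$, or $R_k=2$ if $k=l$. This tuple lies in $\mathcal O$, because an acyclic set omits $i$ or $j$.

Take an interference-free map and fix all coordinates except $u_k,u_l$. If $k=l$, both $Y_i$ and $Y_j$ are constant, and so is $X$. If $k\ne l$, then $Y_i$ depends only on $u_l$ and $Y_j$ only on $u_k$. The nonzero differences of $\{0,1,3,9\}$ are distinct modulo 13, so $Y_i$ and $Y_j$ cannot both vary. In either case,
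$$X\text{ does not depend on }u_k,\quad\text{or}\quad X\text{ does not depend on }u_l.\tag{6}$$
Every $\mathcal Z_r$ thus satisfies $R_k+R_l\le1$, or $R_k=0$ if $k=l$. By Theorem 4, the chosen tuple is not in $\mathcal C$.

*(No Side Information)* Two core receivers $i,j$ now request a common message $c$. Give them the same outputs as above, and let all other receivers observe $X$. If some $k$ lies in $\mathbf I_i\cap\mathbf I_j$, set $R_c=\log13$ and $R_k=2$. Otherwise choose $k\in\mathbf I_i\cap\mathbf W_j$ and $l\in\mathbf I_j\cap\mathbf W_i$, and set $R_c=\log13-2$ and $R_k=R_l=2$. Both tuples lie in $\mathcal O$.

Any code also serves a receiver that observes $X$ and requests everything. Apply Theorem 4 to that receiver together with $i$ and $j$. By (6), it gives $R_k=0$ in the first case and $R_k+R_l\le2$ in the second. Neither tuple lies in $\mathcal C$. ∎

No computable expression can replace the cut-set bound for all graphs with a given cyclic core.

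**Theorem 6.** Let $H$ be a directed graph with a directed cycle. There is a graph $G$, with core $H$ and three further receivers, for which no algorithm takes the tables of a deterministic channel and returns a rational polytope within Hausdorff distance one of $\mathcal C$.

Distance is measured in the maximum norm. The proof is given in Appendices B–D. In the construction, all receivers but one operate at their point-to-point capacities. Thus Theorem 4 has no computable counterpart once a single core receiver is exempted from its hypothesis.

### A. Discussion on Earlier Results

Theorem 3 contains the first three results listed in Section I. Their cores are, respectively, edgeless, empty, and a single receiver. It also gives the deterministic capacity region for 50 of the 64 three-receiver graphs. The exceptions are the two directed triangles and the twelve graphs in which two receivers know only each other's messages. The full configuration of [1] does not have an acyclic core, and its region involves an auxiliary random variable.

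When $H$ is a two-cycle, Theorem 6 gives a five-receiver graph. The conclusion passes to every graph containing it as an induced subgraph, because the other outputs can be made constant. It therefore holds for all but a fraction $(1-2^{-20})^{\lfloor K/5\rfloor}$, at most, of the graphs on $K$ receivers. In contrast to [10], the graph is fixed and even approximation is impossible.

## V. Conclusion

For side information graphs, acyclicity of the core is exactly the condition under which every deterministic channel meets the cut-set bound. It is also exactly the condition under which all graphs with that core have computable deterministic capacity regions. We have not shown that each individual graph with a cyclic core is uncomputable. In particular, our results leave this question open for the fourteen exceptional three-receiver graphs.

## Appendix A

We prove the converse of Theorem 4. The first step is a form of wringing [17]. The second uses conditionally independent copies [18], in a manner related to inflation of causal networks [19].

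Take codes whose rates tend to $R$ and whose error probabilities tend to zero. Put $\mathbf A_k=\mathbf W_k\cup\mathbf K_k$. Let $V_k$ be the class of $X$ under the equivalence $p(y_k\mid x)\equiv p(y_k\mid x')$.

*(Removing Interference)* For a core receiver $k$, Fano's inequality gives
$$I(X^n;Y_k^n\mid M_{\mathbf A_k})\le nC_k-nR(\mathbf W_k)+o(n)\le n\gamma_n,$$
where $0<\gamma_n\to0$. Expand the left side by the chain rule in a uniformly random order. One of the first $\lceil n\sqrt{\gamma_n}\rceil$ terms is at most $\sqrt{\gamma_n}$. Hence some set $E$ of $o(n)$ positions satisfies
$$\sum_{i\notin E}I(X_i;Y_{k,i}\mid M_{\mathbf A_k},Y_{k,E})=o(n).$$

An input law with $I(X;Y_k)=0$ has $H(V_k)=0$. By compactness, for every $\eta>0$ there is a $\Lambda$ such that $H(V_k)\le\eta+\Lambda I(X;Y_k)$ for all input laws. Since $|E|=o(n)$, it follows that $H(V_k^n\mid M_{\mathbf A_k})=o(n)$.

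Given $M_{\mathbf A_k}$, list the values of $V_k^n$ by decreasing probability, and let $T_k$ be the position of the true value. Then
$$H(T_k)\le2\,\mathbb E\log T_k+1\le2H(V_k^n\mid M_{\mathbf A_k})+1.$$
So $T=(T_k)_{k\in\mathcal B}$ has entropy $o(n)$, and every $V_k^n$ is a function of $(T,M_{\mathbf A_k})$.

*(Constructing the Map)* Start from $(T,M_1,\dots,M_m)$. For $j=1,\dots,m$ in turn, replace $M_j$ by $r$ copies $M_{j,1},\dots,M_{j,r}$ that are conditionally independent given $T$ and all other current entries. For every $u\in[r]^m$, the tuple $(T,M_{1,u_1},\dots,M_{m,u_m})$ has the original law.

The gap between the maximum possible entropy of the array and its entropy given $T$ is initially $H(T)$. Each step multiplies it by at most $r$, so it ends at $o(n)$.

Let $i$ be an independent uniform position. Let $F(u)$ be the $i$th symbol of the codeword for $(M_{1,u_1},\dots,M_{m,u_m})$. This map is interference-free with probability one.

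*(Bounding the Rates)* Transmit the messages $M_j^*=M_{j,U_j}$. Fix any receiver $k$ and a nonempty $J\subseteq\mathbf W_k$. Let $P_i$ be the law of $X_i$ given the array and $U_{J^c}$. It is a type with denominator $r^{|J|}$, so $H(P^n)\le nr\varepsilon_r$.

For $s=0,\dots,r-1$, put $Z_s=(M_{j,U_j+s})_{j\in J}$, with indices modulo $r$. The triples $(Z_s,P^n,M^*_{J^c})$ all have the same law. Also, $Z_0,\dots,Z_{r-1},M^*_{J^c}$ occupy distinct entries of the array. Therefore
$$rH(M_J^*\mid P^n,M^*_{J^c})\ge H(Z_0,\dots,Z_{r-1}\mid M^*_{J^c})-H(P^n)\ge rn(R(J)-\varepsilon_r)-o(n).$$
By Fano's inequality and memorylessness,
$$n(R(J)-\varepsilon_r)\le\sum_iI(X_i;Y_{k,i}\mid P_i)+o(n)=nI(X;Y_k\mid U_{J^c},F)+o(n).$$

Pass to a subsequence along which the law of $F$ converges. Then (5) holds with $\varepsilon_r$ added to its right side. That side increases with $J$, so applying the bound to $\{j\in J:R_j>\varepsilon_r\}$ completes the proof. ∎

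## Appendix B

We prove Theorem 6. In Appendices B and C, every $O(\cdot)$ constant is computable from the instance and independent of the blocklength.

A *sampling problem* consists of linear forms $f_j$ on $\mathbb F_2^d\times\mathbb F_2^d$ and rational probabilities $p_j$. For a random sequence $W^n=(A^n,B^n)$, reveal each bit $f_j(W_i)$ independently with probability $p_j$. Let $\mathsf H(W^n)$ be the entropy of the revealed bits given the sampling pattern. Define
$$\Phi=\inf\{\mathsf H(W^n)/n:\ n\ge1,\ A^n\text{ uniform},\ B^n\text{ uniform}\}.$$

**Proposition 1.** No algorithm approximates $\Phi$ to every prescribed accuracy for all sampling problems.

This is proved in Appendix C. We now embed $\Phi$ in a capacity region.

*(Construction)* Let $1\to2\to\dots\to h\to1$ be a shortest cycle of $H$. Add receivers $a,b,c$, each knowing all messages but its own. Within $H$, only receiver $h$ knows $M_a$ and $M_b$, and no receiver knows $M_c$. The core of the resulting graph is $H$.

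Represent the sampling pattern of one channel use as $E(Z)$, with $Z$ uniform on some $[\kappa]$. The input is $(Y_2,\dots,Y_h,Z)$, where each $Y_k\in\mathbb F_2^{2d}$. Put $W=(A,B)=Y_2+\dots+Y_h$ and
$$Y_a=A,\quad Y_b=B,\quad Y_c=Z,\quad Y_1=\big(E(Z),(f_j(W))_{j\in E(Z)}\big).$$
Any remaining receivers get constant outputs and rate zero. Consider the rates
$$R_2=\dots=R_h=2d,\qquad R_a=R_b=d,\qquad R_c=\log\kappa.\tag{7}$$
Let $C_0$ be the expected rank of the forms sampled in one use.

*(Achievability)* We show that (7), with $R_1=C_0-\Phi$, lies in $\mathcal C$. Fix a coupling of some length that nearly attains $\Phi$. Draw independent codewords $W_0(m_a,m_b)$ blockwise from it, and independent uniform codewords $D(m_1)$. Regarding the other messages as strings, send $Z^n=M_c$ and
$$Y_k^n=M_k+M_{k+1}\quad(2\le k<h),\qquad Y_h^n=M_h+D(M_1)+W_0(M_a,M_b).$$

Receivers $2,\dots,h$ and $c$ decode directly. Since $W^n=M_2+D+W_0$, receivers $a$ and $b$ obtain the two uniform halves of $W_0$, and decode at any rates below $d$. Receiver 1 removes $M_2$ and treats $W_0$ as noise. Its mutual information per use is $C_0$ minus the value of $\mathsf H$ per use for the chosen coupling.

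*(Converse)* Take a point of $\mathcal C$ whose coordinates other than $R_1$ are within $\epsilon$ of (7). Put $V=(M_1,M_2)$, and let $M'$ collect all messages except $M_c$. Fano's inequality at receivers $2,\dots,h$ gives $H(W^n\mid M')=O(\epsilon n)$. At receivers $a,b,c$, it then gives
$$H(A^n\mid V),\ H(B^n\mid V)\ge n(d-O(\epsilon)),\qquad H(Z^n\mid W^n,V)\ge n(\log\kappa-O(\epsilon)).$$

Marton's coupling inequality [20] states that a sequence whose entropy is within $n\gamma$ of the maximum can be coupled to a uniform sequence at mean Hamming distance at most $n\sqrt\gamma$. Apply it to the three sequences under the displayed conditionings, with independent randomization. We obtain $\tilde A^n$ and $\tilde B^n$, each uniform given $V$, and a uniform $\tilde Z^n$ independent of $(\tilde A^n,\tilde B^n,V)$.

The corresponding output $\tilde Y_1^n$ differs from $Y_1^n$ in $O(\sqrt\epsilon\,n)$ positions on average. Hence $H(Y_1^n\mid\tilde Y_1^n)=O(\epsilon^{1/4}n)$. Also, $I(V;\tilde Y_1^n)\le n(C_0-\Phi)$ by the definition of $\Phi$. Fano's inequality at receiver 1 yields
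$$R_1\le C_0-\Phi+O(\epsilon^{1/4}).$$

Suppose the algorithm excluded by Theorem 6 existed. Applied to $t$ parallel uses, it would approximate $\mathcal C$ within $1/t$. Maximizing $R_1$ over the points of the approximation within $O(1/t)$ of (7) would give $C_0-\Phi$ within $O(t^{-1/4})$. This contradicts Proposition 1. ∎

## Appendix C

We prove Proposition 1. A *subgroup test* consists of a finite nonempty set $\mathcal W$ of group words and a function $D:\{0,1\}^{\mathcal W}\to[0,1]\cap\mathbb Q$. Its value is the supremum, over $n$ and assignments of permutations of $[n]$ to the generators, of
$$\frac1n\sum_{i=1}^nD\big((\mathbf 1[wi=i])_{w\in\mathcal W}\big).$$
No algorithm approximates this value to every prescribed accuracy [13, Section 7], [14]. Xiao [12] used this theorem, together with colourings and random sampling, to prove that quantum capacity is uncomputable.

We repeatedly use Shearer's inequality in the following form. If $E$ contains each coordinate with probability $p$ and is independent of $(V,V')$, the chain rule gives
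$$H(V_E,V'\mid E)\ge pH(V,V')+(1-p)H(V').\tag{8}$$

### 1) From tests to fixed points

Let variables range over permutations of $\Omega=[n]\times[q]$, and let constants from $\mathrm{Sym}(q)$ act on the second coordinate. Write $\operatorname{fix}$ for the fraction of fixed points. We first express the value of a test, up to a known constant, as
$$\sup\sum_j\lambda_j\operatorname{fix}(w_j),\tag{9}$$
with positive rational weights and words in variables and constants.

Given colourings $c_w:[n]\to\mathbb Z_3$, put $z_w(i)=c_w(wi)-c_w(i)$. The value of the test is the supremum, over permutations and colourings, of the average of
$$D\big((\mathbf 1[z_w(i)=0])_w\big)+\#\{w:z_w(i)\ne0\}+\#\{w:wi=i\}-|\mathcal W|.$$
Indeed, the last three terms charge one unit for each $w$ with $z_w(i)=0$ and $wi\neq i$. Any such charge offsets the possible gain in $D$, and proper colourings of the cycles incur none.

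Identify $[q]$ with $\mathbb Z_3^{\mathcal W}$, with basis vectors $e_w$ and translations $t_z$. Let each generator act by $(i,a)\mapsto(\sigma i,a)$, and let $\chi_w(i,a)=(i,a+c_w(i)e_w)$. The fraction of $i$ with $z(i)=z$ is
$$\operatorname{fix}\Big(t_z^{-1}\prod_ww^{-1}\chi_ww\chi_w^{-1}\Big).$$
So the average has the form (9), provided the variables have these special shapes.

To enforce the shapes, add $\Lambda$ times each of the terms
$$\operatorname{fix}([\sigma,g])\ \ (g\in\mathrm{Sym}(q)),\qquad\operatorname{fix}([\chi_w,t_z]),\qquad\sum_{j\in\mathbb Z_3}\operatorname{fix}(t_{je_w}\chi_w).$$
Each is at most one, with equality for the intended shapes. If their total shortfall is $\beta$, the corresponding pointwise conditions hold throughout all but a fraction $q\beta$ of the fibres $\{i\}\times[q]$. Since $q\ge3$, the variables have the intended shapes on those fibres. Correcting the other fibres changes the original objective by $O(\beta)$. A large computable $\Lambda$ therefore suffices.

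### 2) From words to a graph

Insert factors $\sigma\sigma^{-1}$ so that every word has at least two variable occurrences. Build a multigraph $\Gamma$ with one node for each variable and one for each occurrence. Each node has terminals $A$ and $B$. Each link joins two terminals and carries a constant.

- Join the occurrences of each word in a cycle, in the order in which they act. Enter at $A$ and leave at $B$, or the reverse for an inverse. Each link carries the intervening constant.
- Join each occurrence to its variable by an $A$–$A$ link and a $B$–$B$ link, both carrying the identity.

Call these cycles *basic*. They partition the links. Give each basic cycle $\gamma$ the weight $\lambda_\gamma$ of its word, and let $k_\gamma$ be its number of links. Choose a common multiple $\ell$ of the $k_\gamma$, and give each link $e$ of $\gamma$ the length $\ell_e=\ell/k_\gamma$. Every other cycle is longer than $\ell$, since it has two links of length $\ell/2$ at a variable node and at least one more link.

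Put $N=nq$. Permutations $\sigma_v$ of $\Omega$, one per node, define an $N$-fold covering $\Gamma_\sigma$. Its vertex $(v,\omega)$ has position $\omega$ at terminal $A$ and position $\sigma_v\omega$ at terminal $B$. A link carrying $g$ joins position $\omega$ at its first terminal to position $g\omega$ at its second. Let $o_\gamma(\sigma)$ be the fraction of lifts of $\gamma$ that fail to close, and put
$$\mu=\inf_{n,\sigma}\sum_\gamma\lambda_\gamma o_\gamma(\sigma).$$

Replacing the permutation of an occurrence by that of its variable cannot increase this sum. The change on the word cycle is at most the amount saved on the two-link cycle. Thus $\mu$ equals $\sum_j\lambda_j$ minus (9), and cannot be approximated by an algorithm.

### 3) The sampling problem

Number the nodes $1,\dots,L$ and put $d=Lq$. Then $W^n$ consists of vectors $A_v,B_v\in\mathbb F_2^\Omega$, one for each terminal. Associate with each link the vector of sums of the two bits whose positions it joins. Every coordinate is a linear form in a single channel use.

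Sample the terminal coordinates of node $v$ with probability $s_v$, where $s_v/(1-s_v)=vs$. Sample the coordinates of link $e$ with probability $p_e=a_e\delta^{\ell_e}$. The rational parameters are fixed in the order $s$, $a_e$, $\delta$, with $s\le1/L$.

Associate the vector $e_v\in\mathbb F_2^L$ with each terminal of $v$, and $e_v+e_{v'}$ with each link between $v$ and $v'$. For a set $I$ of terminals and links, let $\operatorname{rk}I$ be the rank of these vectors. Let $\Psi$ be the expected rank when the elements are selected independently with probabilities $s_v$ and $p_e$. For a set $J$ of links and a small $\tau>0$, define $\mathsf H_J$ and $\Psi_J$ in the same way as $\mathsf H$ and $\Psi$, but with link probability $\tau$ on $J$ and zero elsewhere.

We will prove
$$\Phi/q=\Psi+\delta^\ell\big(\mu+O(\delta^{1/400})\big),\tag{10}$$
which implies Proposition 1.

### 4) Bounds for arbitrary couplings

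Let $A^n$ and $B^n$ be uniform. Put $\Delta_v=H(A_v\mid B_v)=H(B_v\mid A_v)$ and $\Delta=\sum_v\Delta_v$. Each terminal vector has entropy at least $N-\Delta$ given the terminal vectors of all other nodes.

A spanning forest argument gives $\operatorname{rk}I$ elements of $I$, each involving a node absent from its predecessors. The joint entropy $H(I)$ of the random vectors indexed by $I$ therefore satisfies
$$H(I)\ge N\operatorname{rk}I-L\Delta.\tag{11}$$
Applying (8) to each vector in turn gives $\mathsf H_J\ge\mathbb EH(I)$, and so
$$\mathsf H_J\ge N\Psi_J-L\Delta.\tag{12}$$

For $J=\emptyset$, we examine $\mathbb E[H(I)-N\operatorname{rk}I]$ more closely. Sets containing only $A$ terminals, or only $B$ terminals, contribute zero. The pairs $\{A_v,B_{v'}\}$ contribute
$$P(I=\emptyset)\,s^2\Big(\sum_vv^2\Delta_v-\sum_{v\ne v'}vv'I(A_v;B_{v'})\Big).$$
By uniformity, the off-diagonal entries in row $v$ of the matrix $I(A_v;B_{v'})$ sum to at most $\Delta_v$. The same holds for column $v$. Since $vv'\le(v^2+v'^2-1)/2$ for $v\ne v'$, the bracket is at least $\Delta/2$. By (11), larger sets contribute at least $-O(s^3)\Delta$. Thus, for small $s$,
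$$\xi:=\mathsf H_\emptyset/N-\Psi_\emptyset\ge s^2\Delta/(4N).\tag{13}$$

### 5) Permutation couplings

Let $W_\sigma$ have $A^n$ uniform and $B_v(\sigma_v\omega)=A_v(\omega)$. Each vertex of $\Gamma_\sigma$ carries an independent bit. It is *marked*, meaning revealed at a terminal, with probability $1-(1-s_v)^2$. A sampled link reveals the sum of its ends. So $\mathsf H(W_\sigma)$ is an expected rank. The same expected rank for $N$ disjoint copies of $\Gamma$ is $N\Psi$.

In either graph, let $\rho(F)$ be the mean increase in rank when a link set $F$ is added to the marks. The links contribute
$$\sum_Q\hat\rho(Q)\prod_{e\in Q}p_e,\qquad\hat\rho(Q)=\sum_{F\subseteq Q}(-1)^{|Q\setminus F|}\rho(F).$$
Since $\rho$ is additive over vertex-disjoint sets, only connected $Q$ contribute. We have $|\hat\rho(Q)|\le|Q|2^{|Q|}$, and there are at most $N\cdot O(1)^j$ connected sets of $j$ links. Hence sets of total length above $\ell$ contribute $O(N\delta^{\ell+1})$. Sets that project to a tree contribute equally in the two graphs, because coverings of trees are trivial.

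Every remaining set contains exactly one lift of each link of a basic cycle $\gamma$. It is a closed lift, or a path with both ends above one node $v$ of $\gamma$. Compared with the disjoint copies, $\Gamma_\sigma$ has $No_\gamma$ fewer closed lifts and $No_\gamma$ more paths for each $v$. The difference is $No_\gamma\nu_\gamma\prod_{e\in\gamma}p_e$, where
$$\nu_\gamma=\sum_{v\in\gamma}\hat\rho(\text{path at }v)-\hat\rho(\text{closed lift}).$$
This is a polynomial in the $s_v$. Without marks, $\hat\rho$ is $0$ on the paths and $-1$ on a closed lift, so $\nu_\gamma>0$ for small $s$.

Fix such an $s$ for which (13) also holds. Choose $a_e>0$ with $\nu_\gamma\prod_{e\in\gamma}a_e=\lambda_\gamma$. Then
$$\mathsf H(W_\sigma)/N-\Psi=\delta^\ell\sum_\gamma\lambda_\gamma o_\gamma(\sigma)+O(\delta^{\ell+1}),$$
which proves the upper bound in (10). The same expansion gives
$$\mathsf H_\gamma(W_\sigma)/N-\Psi_\gamma=\nu_\gamma\tau^{k_\gamma}o_\gamma(\sigma)+O(\tau^{k_\gamma+1}).\tag{14}$$

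### 6) The lower bound

We need the following lemma, proved in Appendix D.

**Lemma 1.** Let $A$ and $B$ each be uniform on $\mathbb F_2^N$. Put $G(s,t)=H(A_E,B_F\mid E,F)$, where $E$ and $F$ sample coordinates independently with probabilities $s$ and $t$. Suppose $G(s_0,s_0)\le N(2s_0-s_0^2+\epsilon)$, where $0<s_0\le1/2$ and $\epsilon>0$. Then there are a random variable $T$, and a permutation $\sigma$ and vector $c$ determined by $T$, such that
$$I(A,B;T)=O(\epsilon^{1/12}N),\qquad\mathbb E\,\#\{i:B_{\sigma(i)}\ne A_i+c_i\}=O(\epsilon^{1/96}N).$$
The constants are computable from $s_0$.

Take any coupling with uniform marginals. Set $\tau=\delta^{1/400}$ and $x_J=\mathsf H_J/N-\Psi_J$. Sample each link in two stages, with probabilities $\tau$ and $p_e/\tau$, and apply (8) to the second stage. This gives
$$\mathsf H/N-\Psi\ge\sum_J\pi_Jx_J,$$
where $\pi_J$ is the probability of $J$ when links are chosen independently with probabilities $p_e/\tau$.

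Here $x_\emptyset=\xi$ and $\pi_\emptyset=1-O(\tau)$. By (12) and (13), every $x_J\ge-O(\xi)$. For small $\delta$, it follows that
$$\mathsf H/N-\Psi\ge\xi/2+\sum_\gamma\pi_\gamma\max\{x_\gamma,0\}.\tag{15}$$
If $\xi\ge2\delta^\ell\sum_\gamma\lambda_\gamma$, the required bound holds. So assume $\xi=O(\delta^\ell)$.

Fix a node $v$, and apply (8) in $\mathsf H_\emptyset$ only to the terminals of the other nodes. Keep the term in which none of them is revealed, and bound the other terms using (8) and (11). Together with (13), this shows that $(A_v,B_v)$ satisfies Lemma 1 with $s_0=s_v$ and $\epsilon=O(\delta^\ell)$.

Generate the resulting variables $T_v$ from the pairs $(A_v,B_v)$ with independent randomization, and condition on all of them. The entropy of $A^n$ falls by $O(\delta^{\ell/12}N)$. The error vectors $B_v(\sigma_v\omega)+A_v(\omega)+c_v(\omega)$ have total entropy $O(\delta^{\ell/192}N)$. A linear image of $A^n$ has entropy at least the rank of the map minus the entropy deficit of $A^n$. Therefore, with one random $\sigma$ for all $\gamma$,
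$$\mathsf H_\gamma(W^n)\ge\mathbb E\,\mathsf H_\gamma(W_\sigma)-O(\delta^{\ell/192}N).$$

Now $\delta^{\ell/192}\le\tau^{k_\gamma+1}$ and $\pi_\gamma=(1-O(\tau))\lambda_\gamma\delta^\ell/(\nu_\gamma\tau^{k_\gamma})$. Substituting (14) into (15) gives
$$\mathsf H/N-\Psi\ge\delta^\ell\Big(\mathbb E\sum_\gamma\lambda_\gamma o_\gamma(\sigma)-O(\tau)\Big)\ge\delta^\ell(\mu-O(\tau)).$$
This proves (10). ∎

## Appendix D

We prove Lemma 1. It is a noiseless counterpart of the permutation recovery in [12, Sections 5–6]. Like that argument, it differentiates in the sampling densities and uses the higher-order terms of binary entropy.

Put $\eta=\epsilon^{1/12}$, which we may assume is small. By (8), the function $u=G/N-(s+t-st)$ is nonnegative. With $T=(E,F,A_E,B_F)$, differentiation of the polynomial $G$ gives
$$-(1-s)^2G_{ss}=\sum_{i\ne i'}I(A_i;A_{i'}\mid T),\qquad-(1-s)(1-t)G_{st}=\sum_{i,j}I(A_i;B_j\mid T),$$
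and similarly for $G_{tt}$. So $u$ is concave in each variable, and $0\le u\le\epsilon/s_0^2$ on $[0,1]^2$.

Draw $(s,t)$ uniformly from $[\eta,2\eta]^2$ and append it to $T$. Then $I(A,B;T)\le4\eta N$. On this square, concavity gives $|u_s|,|u_t|=O(\epsilon/\eta)$. Integrating the identities yields
$$\sum_{i\ne i'}I(A_i;A_{i'}\mid T)=O(\eta^{10}N),\qquad\sum_{i,j}I(A_i;B_j\mid T)\ge(1-O(\eta))N.\tag{16}$$
The first estimate also holds for $B$.

Given a value of $T$, call a bit *low* if its conditional entropy is at most $\eta^2$, *high* if it is at least $1-\sqrt\eta$, and *middle* otherwise. Let $I_{ij}$ and $\rho_{ij}$ be the conditional mutual information and correlation coefficient of $A_i$ and $B_j$.

*(Low Bits)* Let $h_i$ be the conditional entropy of $A_i$. For fixed $s$, put $\psi_i(t)=\mathbb E\min\{h_i,\eta^2\}$. By concavity, revealing $B_j$ cannot increase this truncated entropy in expectation. If $A_i$ is low, the expected decrease is at least $I_{ij}$. Hence
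$$-\psi_i'(t)\ge\mathbb E\Big[\mathbf 1[A_i\text{ low}]\sum_jI_{ij}\Big].$$
The left side averages to at most $\eta$ over $[\eta,2\eta]$. By symmetry, pairs containing a low bit contribute $O(\eta N)$ to the second sum in (16).

*(A Correlation Bound)* The other bits have variance at least $\eta^4/4$. By Pinsker's inequality, the squared correlation of two such bits is $O(\eta^{-8})$ times their mutual information. Let $\Sigma_A,\Sigma_B$ be their correlation matrices on the two sides, and let $e_A,e_B$ be the squared Frobenius norms of the off-diagonal parts. Then $\mathbb E(e_A+e_B)=O(\eta^2N)$.

Let $P$ be a set of non-low bits of $A$, with correlation matrix $\Sigma_P$. Its cross-correlation matrix with the non-low bits of $B$ is $\Sigma_P^{1/2}Q\Sigma_B^{1/2}$ for a contraction $Q$. Expanding $\operatorname{tr}(Q^{\mathsf T}\Sigma_PQ\Sigma_B)$ about the identity matrices gives
$$\sum_{i\in P}\ \sum_{j\text{ non-low}}\rho_{ij}^2\le|P|+\sqrt{Ne_A}+\sqrt{Ne_B}+\sqrt{e_Ae_B}.\tag{17}$$
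The last three terms have mean $O(\eta N)$. The same bound holds with the sides exchanged.

*(Middle Bits)* Their expected number is $O(\sqrt\eta N)$, because $I(A,B;T)\le4\eta N$. The chi-squared bound gives $I_{ij}\le\rho_{ij}^2/\ln2$. By (17), the remaining pairs that contain a middle bit contribute $O(\sqrt\eta N)$.

*(High Bits)* Two uniform bits with correlation $\rho$ have mutual information
$$\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)\ln2}\le\rho^2-\tfrac14\rho^2(1-\rho^2),$$
since the coefficients sum to one and the first is below $3/4$.

For general bits, the mutual information is $\rho^2\,\mathbb E[\alpha^2\beta^2g(\rho\alpha\beta)]/\ln2$. Here $\alpha,\beta$ are independent standardized copies of the bits, and $g(x)=((1+x)\ln(1+x)-x)/x^2$. The function $g$ is Hölder continuous with exponent $1/2$ on $[-1,2]$, and high bits have bias $O(\eta^{1/4})$. So pairs of high bits satisfy
$$I_{ij}\le(1+O(\eta^{1/8}))\rho_{ij}^2-\tfrac14\rho_{ij}^2(1-\rho_{ij}^2).$$
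Combining this with (16) and (17), and summing over high pairs,
$$\mathbb E\sum\rho_{ij}^2\ge(1-O(\eta^{1/8}))N,\qquad\mathbb E\sum\rho_{ij}^2(1-\rho_{ij}^2)=O(\eta^{1/8}N).\tag{18}$$

*(The Matching)* Keep the high pairs with $|\rho_{ij}|\ge0.9$. Discard a pair if either bit has absolute correlation at least $0.6$ with another non-low bit on its own side. There are $O(e_A+e_B)$ such bits, so by (17) this removes $O(\eta N)$ from the first sum in (18).

The surviving pairs form a matching, since $2(0.9)^2-1>0.6$. By (18), its expected size is at least $(1-O(\eta^{1/8}))N$. For each matched pair, choose $c_i$ according to the sign of $\rho_{ij}$. The probability that $B_j\ne A_i+c_i$ is at most $(1-|\rho_{ij}|)/2+O(\sqrt\eta)$. Extend the matching to a permutation. By (18), the expected number of errors is $O(\eta^{1/8}N)$. ∎
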